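# A Short Proof of the Optimal Consensus Weights for Star-Mesh Hybrid Sensor Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Jafarizadeh and Jamalipour used stratification and semidefinite programming to find the fastest symmetric consensus weights on the Star-Mesh Hybrid network with K-partite core (SMHK). This paper gives an elementary proof of their result, with a misprint in the defining equation corrected, for the same range of parameters: at least two sets, each with at least two stars. Sums and differences of consecutive terms of one cosine sequence give two eigenvectors on a single star. Their signs bound the convergence factor of the proposed weights, and the equal size of their edge differences shows that no other weights do better. The proof also identifies the root that determines the convergence factor and shows that the optimal symmetric weight matrix is unique.

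*Keywords*—Distributed consensus; weight optimization; graph Laplacian; sensor networks

## I. INTRODUCTION

The nodes of a sensor network can compute the mean of their measurements by repeatedly forming weighted combinations with their neighbors. Choosing the weights that make this converge most quickly is the Fastest Distributed Consensus (FDC) problem, which Xiao and Boyd [2] formulated as a semidefinite program.

Exact solutions are known for special topologies. Boyd, Diaconis, Sun and Xiao [3] solved the corresponding Markov chain problem on a path, and [4] develops the use of graph symmetry. Jafarizadeh and Jamalipour treated symmetric stars [5], path branches of arbitrary networks [6], and the SMHK network [1]. The argument of [1] reduces the weights by symmetry, splits the weight matrix into four types of block, and compares the blocks by interlacing. It then solves the complementary slackness equations by induction, and supports its final spectral claim by a numerical computation of roots. The recent paper [7] also works through the slackness equations. We know of no other proof for the SMHK network.

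This work proves the result of [1] without symmetry reduction, block diagonalization, interlacing, duality theory or numerical computation. The main observation is that, for any sequence $(c_q)$, the sequences
$$c_q+c_{q-1}\qquad\text{and}\qquad(-1)^q(c_q-c_{q-1})$$
have the same increments up to sign. When $c_q$ is a suitable cosine, they are the two extreme eigenvectors, and both the upper and the lower bound follow from them.

The general tools are not new. Certifying optimal weights by eigenvectors goes back at least to [3], and the requirement of equal edge differences is the dual constraint (7) of [1]. Dual solutions are interpreted as embeddings of the graph in [8], and as pairs of embeddings in [9]; see also [10]. Lemma 1 below is the classical ground state representation (see, e.g., [11]). The contribution here is the explicit pair of vectors and the short argument built on it.

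Section II fixes the notation and the two elementary tools. Section III states the theorem and Section IV proves it. Section V gives numerical values and the dependence on the topological parameters, and Section VI concludes.

## II. PRELIMINARIES

This section collects everything that the proof uses.

### A. Distributed Consensus

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph. A *weight matrix* is a real symmetric matrix $W$ with $W\mathbf 1=\mathbf 1$ and $W_{ab}=0$ for distinct nonadjacent nodes $a,b$. Negative entries are allowed. The FDC problem [2] is to minimize the Second Largest Eigenvalue Modulus (*SLEM*)
$$\rho(W)=\max_{0\ne f\perp\mathbf 1}\frac{|f^TWf|}{|f|^2}$$
over all weight matrices. This number is both the asymptotic and the per step convergence factor of the iteration $f\mapsto Wf$. Put
$$E_W(f)=f^T(I-W)f=\sum_{\{a,b\}\in\mathcal E}W_{ab}\,|f(a)-f(b)|^2 .$$
Then $\rho(W)$ is the least $\rho$ such that
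$$(1-\rho)|f|^2\le E_W(f)\le(1+\rho)|f|^2\qquad\text{whenever }\sum_a f(a)=0. \tag{1}$$
Adding over coordinates shows that (1) also holds for vector-valued $f$, where $|f|^2=\sum_a|f(a)|^2$.

### B. Ground State Representation

*Lemma 1:* Let $M$ be a real symmetric matrix, and let $M\varphi=\lambda\varphi$, where $\varphi$ is real and has no zero entry. Then for every real $z$,
$$z^TMz-\lambda|z|^2=\sum_{u<v}(-M_{uv})\,\varphi_u\varphi_v\Big(\frac{z_u}{\varphi_u}-\frac{z_v}{\varphi_v}\Big)^2 .$$

*Proof:* The mixed terms agree. The coefficient of $z_u^2$ on the right is $-\sum_{v\ne u}M_{uv}\varphi_v/\varphi_u=M_{uu}-\lambda$. ∎

### C. Regular Simplices

For $r\ge2$, the $r$ vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{r-1}$ have sum zero, and any two are at squared distance $2r/(r-1)$. A linear combination of them vanishes only if all its coefficients are equal.

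## III. MAIN RESULTS

This section describes the network and states its optimal weights.

Let $T$ be the star formed by $L$ paths of $m$ edges that share one endpoint $o$, the center. The *depth* of a node is its distance from $o$. The SMHK network of order $(n,m,k,L)$ consists of copies $T_{ij}$ of $T$, for $1\le i\le n$ and $1\le j\le k$. The centers of $T_{ij}$ and $T_{i'j'}$ are joined exactly when $i\ne i'$. The centers and the edges between them form the *core*.

Set
$$H=\frac{\sqrt n-\sqrt{n-1}}{\sqrt n+\sqrt{n-1}}\in(0,1),$$
and let $\theta$ be the solution in $(0,\pi/(2m))$ of
$$L\sin\theta\,\tan(m\theta)=(1+H^2)\cos\theta-2H. \tag{2}$$
There is exactly one solution. On this interval the left side increases from $0$ to $\infty$, while the right side decreases from $(1-H)^2>0$. Write $s=\cos\theta$.

Let $W^*$ be the weight matrix with weight $w_0$ on every core edge and weight $w_q$ on every edge between depths $q-1$ and $q$, where
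$$w_0=\frac{1-Hs}{k\sqrt{n(n-1)}}, \tag{3-a}$$
$$w_1=\frac{(1-Hs)\sin(m\theta)}{(L+1)\sin(m\theta)-H\sin((m-1)\theta)}, \tag{3-b}$$
$$w_q=\tfrac12\qquad(2\le q\le m). \tag{3-c}$$
All these weights are positive, since $0\le(m-1)\theta<m\theta<\pi/2$.

*Theorem 1:* Let $n,k\ge2$ and $m,L\ge1$. Then $\rho(W^*)=\cos\theta$, and every other weight matrix $W$ of the SMHK network has $\rho(W)>\cos\theta$.

The weights (3) are those of [1, (14), (16), (19)], and the restriction $n,k\ge2$ is the one made in Section IV of [1]. Equation (2) is a simplified form of [1, (20)], once a missing factor $\sqrt L$ is restored in [1, (18)]. This is checked in Section IV-E. The choice of root and the uniqueness are not addressed in [1].

## IV. PROOF OF THE MAIN RESULTS

Subsections A–C prove that $W^*$ is optimal with *SLEM* $s$, and Subsection D proves uniqueness. Throughout,
$$\alpha=k(n-1),\qquad\beta=kn,\qquad\kappa=(1+H^2)s-2H .$$
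Thus $\sqrt{\alpha/\beta}=(1-H)/(1+H)$ and $w_0=(1-Hs)/\sqrt{\alpha\beta}$.

### A. Two Eigenvectors on One Star

Give $T$ the weights $w_1,\dots,w_m$. For real $\gamma$, let $M_\gamma$ be the symmetric matrix of the quadratic form
$$Q_\gamma(z)=\gamma w_0\,z(o)^2+\sum_{\{u,v\}\text{ edge of }T}w_{uv}\,(z(u)-z(v))^2 .$$
Put $c_q=\cos((m-q)\theta)$ for $0\le q\le m$, and $c_{-1}=Hc_0$. Then $0<c_{-1}<c_0<\dots<c_m$. Let $x$ and $y$ be the functions on $T$ whose values at depth $q$ are
$$x_q=c_q+c_{q-1},\qquad y_q=(-1)^q(c_q-c_{q-1}).$$
So $x$ is positive, and $y$ changes sign across every edge. We have $x_0=(1+H)c_0$ and $y_0=(1-H)c_0$. Hence, with $d_q=c_q-c_{q-2}>0$ for $1\le q\le m$,
$$x_q-x_{q-1}=d_q,\qquad y_q-y_{q-1}=(-1)^qd_q,\qquad\alpha x_0^2=\beta y_0^2. \tag{4}$$

*Lemma 2:* $M_\alpha x=(1-s)x$ and $M_\beta y=(1+s)y$.

*Proof:* Put $g_q=\sin\theta\,\sin((m-q+1)\theta)$, so that $g_{m+1}=0$. Equation (2) and the addition formula for the cosine give
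$$Lg_1=\kappa c_0,\qquad g_q=c_q-sc_{q-1},\qquad g_{q+1}=sc_q-c_{q-1}\qquad(1\le q\le m). \tag{5}$$

We first check that $w_qd_q=g_q$. For $q\ge2$ this is the identity $c_q-c_{q-2}=2g_q$. For $q=1$ it follows from (3-b), because (5) gives
$$(L+1)g_1-Hg_2=\kappa c_0+(c_1-sc_0)-H(sc_1-c_0)=(1-Hs)\,d_1 .$$

At a node of depth $q\ge1$, relations (4) and (5) now give
$$(M_\alpha x)_q=g_q-g_{q+1}=(1-s)x_q,\qquad(M_\beta y)_q=(-1)^q(g_q+g_{q+1})=(1+s)y_q .$$
At the center,
$$(M_\alpha x)_0=\alpha w_0x_0-Lg_1=[(1-Hs)(1-H)-\kappa]\,c_0=(1-s)x_0,$$
$$(M_\beta y)_0=\beta w_0y_0+Lg_1=[(1-Hs)(1+H)+\kappa]\,c_0=(1+s)y_0 .\qquad∎$$

Apply Lemma 1 to these two eigenvectors. Since the weights are positive, every term on its right side is nonnegative for $\varphi=x$ and nonpositive for $\varphi=y$. Therefore, for all $z$,
$$Q_\alpha(z)\ge(1-s)|z|^2,\qquad Q_\beta(z)\le(1+s)|z|^2 . \tag{6}$$
Also $Q_\alpha(x)=Q_\beta(y)$ term by term, by (4). With Lemma 2 this reads
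$$(1-s)|x|^2=(1+s)|y|^2 . \tag{7}$$

### B. The Proposed Weights Have SLEM at Most $s$

Let $f$ be a real function on the network, $f_{ij}$ its restriction to $T_{ij}$, and $h_{ij}=f_{ij}(o)$. Then
$$E_{W^*}(f)=w_0\,C(h)+\sum_{i,j}Q_0(f_{ij}),$$
where $C(h)$ is the sum of $(h_{ij}-h_{i'j'})^2$ over the core edges. With $S_i=\sum_jh_{ij}$, expanding the squares gives
$$C(h)=\alpha|h|^2+\sum_iS_i^2-\Big(\sum_iS_i\Big)^2 .$$

By Cauchy–Schwarz, $\sum_iS_i^2\le k|h|^2$, so $C(h)\le\beta|h|^2$. Hence by (6),
$$E_{W^*}(f)\le\sum_{i,j}Q_\beta(f_{ij})\le(1+s)|f|^2 .$$

Now let $f\perp\mathbf 1$, and let $f'$ be $f$ minus its mean over the core. Then $|f'|\ge|f|$. The core values $h'$ of $f'$ sum to zero, so $C(h')\ge\alpha|h'|^2$. Hence by (6),
$$E_{W^*}(f)=E_{W^*}(f')\ge\sum_{i,j}Q_\alpha(f'_{ij})\ge(1-s)|f'|^2\ge(1-s)|f|^2 .$$
By (1), $\rho(W^*)\le s$.

### C. Every Weight Matrix Has SLEM at Least $s$

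Let $\sigma_1,\dots,\sigma_k$ and $\tau_1,\dots,\tau_n$ be regular simplices as in Section II-C, and let $e_1,\dots,e_n$ be orthonormal. At each node of depth $q$ in $T_{ij}$ define
$$X=x_q\,e_i\otimes\sigma_j,\qquad Y=y_q\,\tau_i .$$
Both maps sum to zero over the network, and $|X|^2=nk|x|^2$, $|Y|^2=nk|y|^2$.

By (4), *every edge has the same length under $X$ as under $Y$.* Indeed, an edge between depths $q-1$ and $q$ has length $d_q$ under both. A core edge has squared length $2x_0^2$ under $X$, and $2y_0^2\,n/(n-1)=2x_0^2$ under $Y$.

So for any weight matrix $W$, with $\rho=\rho(W)$, inequality (1) gives
$$nk(1-\rho)|x|^2\le E_W(X)=E_W(Y)\le nk(1+\rho)|y|^2 . \tag{8}$$
Dividing by $nk$ and subtracting (7) leaves $(s-\rho)(|x|^2+|y|^2)\le0$. Thus $\rho(W)\ge s$. Together with Subsection B, this shows that $W^*$ is optimal and $\rho(W^*)=s$.

### D. Uniqueness

Suppose $\rho(W)=s$. By (7), equality holds throughout (8). Each nonzero coordinate of $X$ or $Y$ then attains an extreme value of the Rayleigh quotient of $W$ on $\mathbf 1^\perp$, so $WX=sX$ and $WY=-sY$. The same is true of $W^*$. The matrix $\Delta=W-W^*$ therefore annihilates $\mathbf 1$, $X$ and $Y$, and at every node $a$,
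$$\sum_{b\sim a}\Delta_{ab}\,(X(b)-X(a))=0,\qquad\sum_{b\sim a}\Delta_{ab}\,(Y(b)-Y(a))=0 .$$

Since $d_q\ne0$, the first equation, applied from the leaves inward, shows that $\Delta$ vanishes on all edges of the stars.

Now take $a$ to be the center of $T_{ij}$. For $i'\ne i$, the $e_{i'}$-component of the first equation gives $\sum_{j'}\Delta_{ij,i'j'}\,\sigma_{j'}=0$. So $\Delta_{ij,i'j'}$ has a value $\delta_{i'}$ independent of $j'$. The second equation becomes $\sum_{i'\ne i}\delta_{i'}(\tau_{i'}-\tau_i)=0$, and affine independence of the $\tau$'s forces every $\delta_{i'}$ to vanish. As $\Delta\mathbf 1=0$, the diagonal vanishes too, and $W=W^*$. This completes the proof of Theorem 1. ∎

### E. Agreement with the Original Equation for $\theta$

This subsection only matches the two statements and is not needed for the proof. Let $\theta\in(0,\pi/(2m))$ be arbitrary, with $s=\cos\theta$ and $w_1$ given by (3-b). Relation (20) of [1] is
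$$(1-s)F+\frac{1-H}{1+H}\,(1-Hs)\Big(\sqrt L\,\frac{\sin(m\theta)}{\sin\theta}-F\Big)=0, \tag{9}$$
where $F$ is obtained by solving [1, (12-b)]:
$$\sqrt L\,F\sin\theta=\Big(L+1+\frac{s-1}{w_1}\Big)\sin(m\theta)-\sin((m-1)\theta).$$
In the printed formula [1, (18)], the term $(s-1)/w_1$ lacks its divisor $\sqrt L$.

Substituting (3-b) gives
$$\sqrt L\,(1-Hs)\,F\sin\theta=(1-H)\big(Ls\sin(m\theta)+\sin\theta\cos(m\theta)\big).$$
The coefficient of $F$ in (9) is $-\kappa/(1+H)$, and $(1-Hs)^2-\kappa s=\sin^2\theta$. Hence the left side of (9) equals
$$\frac{1-H}{(1+H)\sqrt L\,(1-Hs)}\,\big(L\sin\theta\sin(m\theta)-\kappa\cos(m\theta)\big),$$
and (9) is equivalent to (2).

The correction is necessary when $L>1$. At the root of (2) we have $\kappa>0$, so (9) fails there if $F$ is replaced by its printed value.

## V. NUMERICAL RESULTS

This section illustrates Theorem 1 and derives the trends in *SLEM* that are plotted in [1].

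For $m=1$, equation (2) is quadratic in $s$ and gives
$$s=\frac{H+\sqrt{(L+1)(L+H^2)}}{L+1+H^2}.$$
The table lists the smallest network and the one drawn in Fig. 1 of [1].

| $(n,m,k,L)$ | *SLEM* | $w_0$ | $w_1$ |
|---|---|---|---|
| $(2,1,2,1)$ | 0.7916 | 0.3055 | 0.4321 |
| $(3,2,2,3)$ | 0.9461 | 0.1846 | 0.2292 |

*Corollary 1:* For $n,k\ge2$ and $m,L\ge1$, the optimal *SLEM* is independent of $k$, strictly increasing in $m$ and in $L$, and strictly decreasing in $n$.

*Proof:* Equation (2) does not contain $k$. Increasing $m$ or $L$ raises its left side on the common interval of definition, and so lowers $\theta$. Increasing $n$ lowers $H$. This raises the right side, whose derivative in $H$ is $2(H\cos\theta-1)<0$, and so raises $\theta$. ∎

## VI. CONCLUSION

For SMHK networks with $n,k\ge2$, the optimality of the weights of [1] follows from two explicit eigenvectors on one star and one identity for the core. The signs of the eigenvectors give the upper bound on *SLEM*. Their matching edge differences give the lower bound for all symmetric weight matrices at once, and the case of equality shows that the optimum is unique.
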